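# How Many Models Does It Take to Forget? Sharp Exponents for Training Objectives under Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses, relaxation over divergence neighborhoods, and retraining against a reference model all handle noisy labels by minimizing an objective over one or several models. We determine how well the best such objective recovers true label probabilities that need not be deterministic. With $k$ labels, noise level $r$ and $m$ jointly trained models, the optimal worst-case total variation error is

$$\min\Big\{1,\ \ r\Big(\frac{\log k}{r}\Big)^{1/2^m}+\ r(\log k)^{1/m}\Big\},$$

up to factors of $m$ and one logarithm. The lower bound holds for arbitrary functions of the models and the training set, at every sample size, and for every way of combining the trained models' predictions. The upper bound is attained by an explicit loss built from clipped likelihood ratios. Each added model strictly improves both exponents, but no fixed number of jointly minimized models matches the $O(r)$ error of a min-max game between two.

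## 1 Introduction

Much of the literature on noisy labels is a search for a better training objective. One can replace cross entropy by a robust loss [2, 3], discard or down-weight samples with large loss [1, 4], train two networks with a joint loss [5], or use a first network to correct the loss of a second [6]. Guarantees for these methods often concern deterministic labels or the most likely class. In language modeling and forecasting, however, one input has many valid labels, and the task is to learn their probabilities. A large loss may then indicate either a corrupted label or a rare correct one.

We ask how much robustness the design of objectives can provide in this setting. The answer is governed by the number of models that the objective involves.

### 1.1 Learning with Noisy Labels via Joint Minimization

Our starting point is the method of Birrell and Ebrahimi [1], which solves

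$$\inf_{\theta\in\Theta}\ \inf_{Q:\,D_f(Q\|P_n)\le\delta}E_Q[L(h_\theta(x),y)].\tag{1}$$

Here $h_\theta(x)$ is a vector of label probabilities, $P_n$ is the empirical distribution and $D_f$ is an $f$-divergence. Their Theorem 3.1 shows that the population version of (1), with a suitable $\delta$, exactly recovers deterministic labels corrupted at a constant rate. They attribute this to the min-min form of (1), and observe that its dual needs only two scalar variables and no second network.

We study the following generalization. A *model* is a map from inputs to probability vectors over the labels. An *$m$-model objective* is any function $J(h_1,\dots,h_m;S)$ of $m$ models and a training set $S$, with values in a totally ordered set. Given a family $\{h_\theta\}_{\theta\in\Theta}$, training computes

$$(\hat\theta_1,\dots,\hat\theta_m)\in\operatorname*{argmin}_{\theta_1,\dots,\theta_m\in\Theta}J(h_{\theta_1},\dots,h_{\theta_m};S)\tag{2}$$

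and predicts with

$$\hat h_g(x)=g\big(h_{\hat\theta_1}(x),\dots,h_{\hat\theta_m}(x)\big)$$

for some combining rule $g$.

The only restriction is that $J$ is not told the family. It need not be continuous or a sum over samples. It may evaluate the models at any inputs and may use the noise level. It may also minimize or maximize internally over auxiliary variables whose range does not depend on the family, such as $Q$ in (1).

Sequential procedures are included as well. Suppose stage $j$ minimizes an objective $J_j$ that depends on the models found earlier, with ties broken by a fixed order on models. This is (2) for the lexicographically ordered objective $(J_1,h_1,\dots,J_m,h_m)$.

Our contributions are the following.

- We determine the optimal error of (2) for every $m$, $k$ and $r$, up to factors of $m$ and one logarithm (Theorem 3.2). For fixed $m$ and $k$, its exact order is $r^{1-2^{-m}}$. For fixed $m$ and growing $k$, the tolerable noise level has exact order $(\log k)^{-1/m}$.
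- We show that the obstruction is already present under the constant-rate noise of [1], with a family of only $2^m$ models (Theorem 3.5).
- We construct a bounded loss on a chain of $m$ models that attains the optimal exponents (Theorem 3.6).

## 2 Related Work

Exact minimization of the objectives in [1–4] is the case $m=1$ of (2). The joint loss of [5] and the estimate-then-retrain procedure of [6] have $m=2$. Methods defined by their training dynamics, such as Co-teaching [7], are not of the form (2).

A separate line of work obtains robustness by comparing candidates in pairs. Minimum distance estimators have total variation error $O(r)$ over finite families [8, 9, 10], and $\rho$-estimators have an analogous Hellinger guarantee [11]. These are min-max procedures. The failure of maximum likelihood in this setting is classical [9].

The closest lower bound is due to Rohatgi, Block, Huang, Krishnamurthy and Foster [12]. For sequences of length $H$, they show that next-token objectives lose a factor $\Omega(H)$ in squared Hellinger distance under misspecification, whereas $\rho$-estimation loses a constant. They also prove a computational lower bound under a cryptographic assumption. Taking $k=2^H$ and $r=H^{-1/m}$ in our Theorem 3.4, and using $\mathrm{TV}^2\le D_{\mathrm{Hel}}^2\le2\,\mathrm{TV}$, gives an unconditional factor $\Omega_m(H^{1/m})$ for arbitrary objectives on $m$ sequence models.

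Aiyer, Mansour, Moran and Shao [13] study scores that evaluate one model at a time, and show that perplexity cannot rank models by total variation. Błasiok, Gopalan, Hu and Nakkiran [14] find a quadratic gap in estimating the distance from calibration when only predictions and labels are visible. We know of no earlier lower bound for arbitrary objectives on several models, or of a tradeoff between robustness and their number.

Several of our tools have known origins. Lemma A.5 is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15], and we include a proof. Martingales of probability vectors with large variation are studied by Neyman [16]. Our nested cyclic counters resemble the bounded time-stamps of Israeli and Li [17]. Our loss combines threshold mixtures in the style of Schervish [18] with the variational formula for KL divergence [19].

## 3 Theoretical Results

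This section states and interprets the results. Their proofs are in Appendix A.

### 3.1 Background on Label Noise and Total Variation

Let the input space be $\mathcal X=\mathbb N$ and the label set be $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$. For an input distribution $P_{\mathcal X}$, put

$$d(h,h')=E_{P_{\mathcal X}}\big[\mathrm{TV}(h(x),h'(x))\big],\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1 .$$

An *instance with noise level $r$* consists of:

1. an input distribution $P_{\mathcal X}$;
2. a finite family $\{h_\theta\}_{\theta\in\Theta}$ containing the true model $h_*$;
3. a noisy label model $\tilde h$ with $d(\tilde h,h_*)\le r$.

The last condition says that a sample-dependent transition matrix changes the label with overall probability at most $r$. The training set consists of $n$ independent pairs with $x\sim P_{\mathcal X}$ and $y\sim\tilde h(x)$.

**Definition 3.1.** The *optimal error* $\mathcal E_m(r,k)$ is the infimum of the numbers $\varepsilon$ with the following property. For every $N$ there exist $n$, $J$ and $g$ such that, on every instance with noise level $r$ and $|\Theta|\le N$, with probability at least $1/2$ all solutions of (2) satisfy $d(\hat h_g,h_*)\le\varepsilon$.

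Since $n$ is chosen after $N$, this is the error that more data cannot remove.

### 3.2 The Optimal Error of Joint Minimization

Throughout, let $H=\lfloor\log_2k\rfloor$ and

$$\Psi=\Psi_m(r,k)=\min\Big\{1,\ r\max\big\{(H/r)^{1/2^m},\ H^{1/m}\big\}\Big\}.$$

**Theorem 3.2.** For all $m\ge1$, $k\ge2$ and $r\in(0,1)$,

$$\frac{\Psi}{200\,m}\ \le\ \mathcal E_m(r,k)\ \le\ 2400\,m\,\Psi\log(e/\Psi).$$

The first two statements below have no logarithmic gap.

**Corollary 3.3.**

1. For fixed $m$ and $k$, $\mathcal E_m(r,k)\asymp r^{1-2^{-m}}$ as $r\to0$.
2. For fixed $m$, along any sequence of pairs $(r,k)$, we have $\mathcal E_m(r,k)\to0$ if and only if $r(\log k)^{1/m}\to0$.
3. If $m\ge1+\log_2H+\log_2\log_2(2/r)$, then $\mathcal E_m(r,k)=O(mr\log(e/r))$.

The table compares these rates with the min-max rule recalled in Section 3.6. If labels are strings over a fixed alphabet, $\log k$ is proportional to their length.

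| Training problem | Error for fixed $k$ | Error tends to zero when |
|---|---|---|
| Minimize over one model | $r^{1/2}$ | $r\log k\to0$ |
| Minimize over two models | $r^{3/4}$ | $r(\log k)^{1/2}\to0$ |
| Minimize over three models | $r^{7/8}$ | $r(\log k)^{1/3}\to0$ |
| Min-max over two models | $r$ | $r\to0$ |

### 3.3 Inexact Solutions for Every Objective

The lower bound in Theorem 3.2 holds in a stronger form.

**Theorem 3.4.** Fix $m\ge1$, $k\ge2$ and $r,\zeta\in(0,1)$. There is an integer $N$, depending only on these parameters, with the following property. For every sample size $n$ and every $m$-model objective $J$, there is an instance with noise level $r$ and $|\Theta|=N$ on which, with probability at least $1-\zeta$, some solution of (2) satisfies

$$\inf_g\ d(\hat h_g,h_*)\ge\frac{\Psi}{200\,m}.$$

The conclusion does not rely on unfavorable ties. Any tie-breaking order on tuples of models can be appended to $J$, after which the minimizing tuple of models is unique. Also, the infimum over $g$ is taken after training, so ensembling or recalibrating the predictions cannot help.

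The next theorem uses the noise model and the population setting of [1, Theorem 3.1]. Call a population objective *law-based* if it depends only on the joint law of $(h_1(x),\dots,h_m(x),y)$ under the noisy distribution. The population version of (1) is law-based: by conditional Jensen, the density of $Q$ may be taken to be a function of the loss.

**Theorem 3.5.** Let $r\in(0,1/2)$ and $H\ge2\lceil m/r\rceil^m$. There is an instance with finitely many inputs and $2^m$ models such that:

1. The noise is given by a transition matrix with $T^x_{y,y}=1-r'$ for all $x$ and $y$, for a constant $r'\le r$.
2. Every law-based $m$-model objective has a minimizer for which, whatever $g$ is, a label drawn from $\hat h_g(x)$ lies outside the support of $h_*(x)$ with probability at least $1/2$. Here $x\sim P_{\mathcal X}$.

Thus the assumption of deterministic labels in [1] cannot be removed by changing the loss, the divergence or the radius, or by adding a fixed number of jointly trained networks.

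### 3.4 A Near-Optimal Objective via Clipped Likelihood Ratios

Let $u$ be the uniform probability vector and write $\bar p=(p+u)/2$. We identify a label $y$ with its one-hot vector. For $b>0$, define the loss of a prediction $p$ relative to a reference $q$ by

$$L_b(p,q,y)=\frac1{4b}\int_{-2b}^{2b}\sum_{a\in\mathcal Y}\big(e^t\bar q_a-\bar y_a\big)\,1\{\bar p_a>e^t\bar q_a\}\,dt.\tag{3}$$

The integrand is a difference of two numbers in $[0,1]$, so $|L_b|\le1$. Up to an additive constant, $L_b$ equals

$$\frac1{4b}\sum_a(\bar q_ae^{t_a}-\bar y_at_a),$$

where $t_a$ is $\log(\bar p_a/\bar q_a)$ clipped to $[-2b,2b]$.

Put $B=2H$ and suppose $r\le B^{-1/m}$. For $\xi\in(0,1]$, define clipping levels

$$b_0(\xi)=B,\qquad b_j(\xi)=\max\Big\{\xi\, b_{j-1}(\xi),\ \sqrt{\xi\, b_{j-1}(\xi)}\Big\}.\tag{4}$$

Let $\xi_i=2^ir$, and let $I$ be the largest integer with $\xi_I\le B^{-1/m}$. Set

$$w_i=\max\big\{(B/\xi_i)^{1/2^m},B^{1/m}\big\},\qquad\Gamma=\sum_{i=0}^Iw_i,\qquad L^{(j)}=\frac1\Gamma\sum_{i=0}^Iw_i\,L_{b_{j-1}(\xi_i)}.$$

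With $h_0\equiv u$, our objective is

$$J(h_1,\dots,h_m;S)=\sum_{j=1}^m r^j\,E_{P_n}\big[L^{(j)}(h_j(x),h_{j-1}(x),y)\big].\tag{5}$$

**Theorem 3.6.** Let $\zeta\in(0,1)$ and suppose:

1. The instance has noise level $r\le B^{-1/m}$.
2. The sample size satisfies $n\ge2r^{-2}\log(2m|\Theta|^2/\zeta)$.

Then, with probability at least $1-\zeta$, every minimizer of (5) satisfies

$$d(h_{\hat\theta_m},h_*)\le386\,mr\Gamma\le2400\,m\Psi\log(e/\Psi).$$

### 3.5 Interpretation of the Exponents

Informally, suppose a reference model has log-probabilities within $b$ of the truth. A loss clipped at that scale can be shifted by about $rb$ by the corrupted labels. A remaining log-probability error $z$ costs about $\min\{z,z^2\}$. One more model therefore reduces $b$ to $\max\{rb,\sqrt{rb}\}$, which is the recursion (4). Its geometric phase produces the exponent $1/m$, and its square-root phase produces $1/2^m$. The values $\xi_i>r$ account for noise concentrated on a subpopulation.

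In the lower bound, each model is a snapshot of one martingale of beliefs about the label. The true model is the latest snapshot, except when a cyclic counter rolls over, and the noise conceals these rare events. There are $m$ nested counters. A tuple containing the true model has only $m-1$ other members, so it leaves some counter unobserved. Turning that counter back removes the true model without changing the law of what the objective sees.

### 3.6 Interpretation of the Assumptions

Two standard observations show that both stochastic labels and minimization are needed for the lower bound. Take $n$ as in Theorem 3.6, so that with high probability all sampling errors below are at most $r$.

If $h_*$ is deterministic, the loss $1-h(x)_y$ has clean expectation $d(h,h_*)$. Noise and sampling change this by at most $2r$, so its minimizer has error at most $4r$.

For general $h_*$, consider the Scheffé-type rule [9, 10]

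$$\min_\theta\max_{\theta'}\ E_{P_n}\Big[\sum_a\big(1_{y=a}-h_\theta(x)_a\big)1\{h_{\theta'}(x)_a>h_\theta(x)_a\}\Big].$$

The clean payoff is $0$ when $h_\theta=h_*$, and is $d(h_\theta,h_*)$ when $h_{\theta'}=h_*$. Noise and sampling again change it by at most $2r$, so the error is at most $4r$ for every $k$.

## 4 Conclusion

We determined the exponents that govern robustness to label noise for training by minimization over $m$ models. Min-min objectives can recover deterministic labels exactly, but for stochastic labels no fixed number of jointly minimized models replaces an adversary drawn from the model family.

Our results concern exact minimizers, label probabilities and worst-case families. They do not limit top-1 accuracy or the behavior of a particular architecture. The family in Theorem 3.4 is very large, though its size is independent of $n$. For law-based objectives, $2^m$ models suffice. The factors of $m$ and the logarithm in Theorem 3.2 remain to be settled, and we have not tested (5) experimentally.

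## A Proofs

### A.1 Construction of Twin Systems

Let $\Omega=\{0,1\}^m$ and $*=1^m$. For $1\le\ell\le m$, let $G_\ell$ be the set of strings beginning with $1^{\ell-1}0$, and let $G_{m+1}=\{*\}$. These sets partition $\Omega$. We write $G_{<\ell}$ and $G_{>\ell}$ for the corresponding unions. Flipping bit $\ell$ gives a bijection $\sigma_\ell:G_{>\ell}\to G_\ell$.

**Definition A.1.** A *twin system* with noise $\rho$ and separation $\varepsilon$ consists of finitely valued random probability vectors $(p_\omega)_{\omega\in\Omega}$ and $\tilde p$, together with a label $y$ whose conditional law given these vectors is $\tilde p$, such that:

**(a)** $E\,\mathrm{TV}(p_*,\tilde p)\le\rho$.

**(b)** For each $\ell\le m$,

$$\big(y,(p_\omega)_{\omega\in G_{<\ell}},(p_\omega)_{\omega\in G_{>\ell}}\big)\ \overset d=\ \big(y,(p_\omega)_{\omega\in G_{<\ell}},(p_{\sigma_\ell\omega})_{\omega\in G_{>\ell}}\big).$$

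**(c)** $E\,\mathrm{TV}\big(g((p_\omega)_{\omega\ne*}),p_*\big)\ge\varepsilon$ for every function $g$ valued in probability vectors.

We first build a martingale and then choose times at which to observe it.

**Lemma A.2.** For each integer $s\ge1$, there is a finitely valued martingale $(\pi_t,\mathcal F_t)_{0\le t\le Hs^2}$ of probability vectors on $\mathcal Y$ such that:

1. $E\,\mathrm{TV}(\pi_t,\pi_{t'})\le\min\{1,\sqrt{|t-t'|}/s\}$.
2. $E\,\mathrm{TV}(q,\pi_t)\ge1/(8s)$ whenever $t\ge1$ and $q$ is an $\mathcal F_{t-1}$-measurable probability vector.

*Proof.* Identify $2^H$ of the labels with $\{\pm1\}^H$. Let $\pi_t$ be the product distribution with mean vector $\mu(t)$, where $\mu(0)=0$. The coordinates of $\mu$ move one after another, each for $s^2$ steps. The active coordinate moves by $\pm1/(2s)$ with equal probabilities, unless it has reached $\pm1$, where it stays. A product distribution is affine in each mean, so $\pi_t$ is a martingale.

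The first claim is trivial if $|t-t'|>s^2$. Otherwise at most two coordinates move, each by at most $\sqrt{|t-t'|}/(2s)$ in $L^2$. The claim follows from $\mathrm{TV}(\pi_t,\pi_{t'})\le\frac12\|\mu(t)-\mu(t')\|_1$.

For the second claim, the active coordinate has second moment at most $1/4$, so it has stopped with probability at most $1/4$. If it has not stopped, $\pi_t$ has two equally likely values at distance $1/(2s)$. Their average distance from $q$ is at least $1/(4s)$. ∎

**Lemma A.3.** Let $s\ge1$ and $M_1,\dots,M_m\ge2m$ be integers. Put $\Delta_\ell=M_{\ell+1}\cdots M_m$, with $\Delta_m=1$, and suppose $\Delta_0\le Hs^2$. There is a twin system with separation $1/(16s)$ and noise

$$\sum_{\ell=1}^m\frac1{M_\ell}\min\Big\{1,\frac{\sqrt{\Delta_{\ell-1}}}s\Big\}.\tag{6}$$

*Proof.* For each $\ell\le m$ and each binary string $v$ of length $\ell-1$, let $U_v$ be uniform on $\mathbb Z_{M_\ell}$. Take these counters independent of each other and of the martingale. Define times in mixed radix by

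$$\tau_\omega=\sum_{\ell=1}^m\Delta_\ell\cdot\big((U_{\omega_1\cdots\omega_{\ell-1}}+\omega_\ell)\bmod M_\ell\big),\qquad\bar\tau=\max_\omega\tau_\omega.\tag{7}$$

All these times are less than $\Delta_0$. Set $p_\omega=\pi_{\tau_\omega}$ and $\tilde p=\pi_{\bar\tau}$.

Let $R_\ell=\{U_{1^{\ell-1}}=M_\ell-1\}$, an event of probability $1/M_\ell$. If $\omega\in G_\ell$, then $\tau_\omega$ and $\tau_*$ share their first $\ell-1$ digits. Outside $R_\ell$, digit $\ell$ of $\tau_*$ is larger by one. Hence, for $\omega\in G_\ell$,

$$|\tau_\omega-\tau_*|<\Delta_{\ell-1}\ \text{ always},\qquad\tau_\omega<\tau_*\ \text{ outside }R_\ell.\tag{8}$$

*Property (a).* If $\bar\tau>\tau_*$, then (8) gives an $\ell$ for which $R_\ell$ occurs and $\bar\tau-\tau_*<\Delta_{\ell-1}$. Conditioning on $U$ and applying Lemma A.2(1) gives (6).

*Property (b).* Given $U$, every $p_\omega$ is $\mathcal F_{\bar\tau}$-measurable, and $E[\pi_{Hs^2}\mid\mathcal F_{\bar\tau}]=\pi_{\bar\tau}$. The joint law of $y$ and $(p_\omega)$ is therefore unchanged if we draw $y$ from $\pi_{Hs^2}$ instead. After this change, the pair $(y,\pi)$ is independent of $U$.

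Now subtract one from $U_{1^{\ell-1}}$, modulo $M_\ell$, and exchange $U_{1^\ell v}$ with $U_{1^{\ell-1}0v}$ for all $v$. This preserves the law of $U$. It fixes $\tau_\omega$ for $\omega\in G_{<\ell}$, and turns $\tau_\omega$ into $\tau_{\sigma_\ell\omega}$ for $\omega\in G_{>\ell}$. This proves (b).

*Property (c).* With probability at least $1/2$, no $R_\ell$ occurs. For such $U$, (8) shows that all $p_\omega$ with $\omega\ne*$ are $\mathcal F_{\tau_*-1}$-measurable. Apply Lemma A.2(2). ∎

**Proposition A.4.** For every $r\in(0,1)$, there is a twin system with noise $r$ and separation $\Psi/(64m)$.

*Proof.* Put $\alpha_1=(H/r)^{1/2^m}$ and $\alpha_2=H^{1/m}$.

**Case 1:** $\alpha_1\ge\max\{\alpha_2,2m\}$. Apply Lemma A.3 with

$$A=\lfloor\alpha_1\rfloor,\qquad s=\Big\lceil\frac m{rA}\Big\rceil,\qquad M_1=As,\qquad M_\ell=A^{2^{m-\ell+1}}\quad(2\le\ell\le m).$$

Then $\Delta_\ell=A^{2^{m-\ell+1}-2}$ for $\ell\ge1$, and

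$$\Delta_0=sA^{2^m-1}\le\frac{sH}{rA}\le Hs^2.$$

Each term of (6) is at most $1/(As)$, so the noise is at most $r$. Since $A\ge\alpha_1/2$, the separation is

$$\frac1{16s}\ge\frac1{32}\min\Big\{1,\frac{rA}m\Big\}\ge\frac\Psi{64m}.$$

**Case 2:** $\alpha_2\ge\max\{\alpha_1,2m\}$. Lemma A.3 with $s=1$ and all $M_\ell=M=\lfloor\alpha_2\rfloor$ gives noise $m/M$ and separation $1/16$. Use this system with probability $\gamma=\min\{1,rM/m\}$, and otherwise set all vectors equal to $u$. Property (b) is preserved. The noise is at most $r$, and the separation is $\gamma/16\ge\Psi/(32m)$.

**Case 3:** $\max\{\alpha_1,\alpha_2\}<2m$. Let $\tilde p$ be uniform on two labels. Let the $p_\omega$ be independent, each equal to $(\frac{1+r}2,\frac{1-r}2)$ or $(\frac{1-r}2,\frac{1+r}2)$ with equal probabilities. Independence gives (b). The noise is $r/2$, and the separation is $r/2\ge\Psi/(4m)$. ∎

A twin system defines an instance whose inputs are the possible values of $((p_\omega),\tilde p)$ and whose models are indexed by $\Omega$. On this instance, **every law-based objective has a minimizer that avoids $*$**.

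Indeed, a tuple containing $*$ has at most $m-1$ other entries, so it misses some $G_\ell$ with $\ell\le m$. Apply $\sigma_\ell$ to its entries in $G_{>\ell}$. The new tuple avoids $*$ and, by (b), has the same objective value.

### A.2 Constant-Rate Noise: Proof of Theorem 3.5

Let $M=\lceil m/r\rceil$ and $H_0=M^m$. Since $H_02^{H_0}\le4^{H_0}\le k$, we may use labels

$$(j,z)\in\mathbb Z_M^m\times\{\pm1\}^{H_0}.$$

We call $j$ the *block* of the label. Draw independent uniform strings $Z^j\in\{\pm1\}^{H_0}$. Let $\pi_t^j$ be uniform on the labels $(j,z)$ for which $z$ agrees with $Z^j$ in its first $t$ places. This is a martingale in $t$.

Draw one independent array $U$ as in Lemma A.3, with all $M_\ell=M$. In block $j$, define $\tau^j_\omega$ and $\bar\tau^j$ by (7), using the shifted counters $U_v+j_{|v|+1}$.

For fixed $\omega$, the digit vector of $\tau_\omega^j$ takes every value exactly once as $j$ varies. Call $j$ *open for $\omega$* if none of these digits is zero. Each $\omega$ then has $(M-1)^m$ open blocks. Define

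$$p_\omega=\frac1{(M-1)^m}\sum_{j\text{ open for }\omega}\pi^j_{\tau^j_\omega},\qquad\tilde p=\frac1{M^m}\sum_j\pi^j_{\bar\tau^j}.$$

A block is open for $*$ exactly when none of its events $R_\ell$ occurs. In such a block, (8) gives $\tau_*^j>\tau_\omega^j$ for all $\omega\ne*$. Hence

$$\tilde p=(1-r')p_*+r'q,\qquad r'=1-(1-1/M)^m\le r,$$

where $q$ is supported on the other blocks. The supports of $q$ and $p_*$ are disjoint. So the noise keeps each true label with probability exactly $1-r'$, and otherwise replaces it by a draw from $q$. Rows of $T^x$ outside the support of $p_*$ can be chosen freely with the same diagonal. This proves item 1.

The proof of (b) in Lemma A.3 applies again. Given $U$, all $p_\omega$ depend only on the first $\bar\tau^j$ bits of each $Z^j$. We may therefore replace $y$ by $(j,Z^j)$, with $j$ uniform, without changing its joint law with $(p_\omega)$. The transformation of $U$ then acts as required in all blocks at once. Thus every law-based objective has a minimizer avoiding $*$.

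Finally, condition on $U$ and on all bits except bit $\tau_*^j$ of $Z^j$ in each block $j$ open for $*$. This determines every $p_\omega$ with $\omega\ne*$, and so determines the combined prediction. Any fixed label belongs to the support of $p_*$ with conditional probability at most $1/2$, because it must lie in an open block and match the remaining bit there. This proves item 2. ∎

### A.3 Arbitrary Objectives: Proof of Theorem 3.4

At finite sample size, equality in law is not enough. Two dependent scores can have the same law even though one is usually smaller. We overcome this with many slightly randomized copies of each model and the following inequality, whose constant does not depend on the number of coordinates.

**Lemma A.5** (reverse hypercontractivity, cf. [15])**.** Let $(W_x,V_x)$, $1\le x\le K$, be independent pairs of finitely valued random variables. Suppose that, for some $c\in(0,1)$,

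$$P(V_x=v\mid W_x)\ge c\,P(V_x=v)\quad\text{for all }x,v.$$

Then, for every set $A$,

$$E\log P(V\in A\mid W)\ge c^{-1}\log P(V\in A).$$

*Proof.* It suffices to prove, for positive $F$, that

$$E\log E[F(V)\mid W]\ge c^{-1}\log E[F(V)^c],\tag{9}$$

and then let $F$ decrease to $1_A$.

First let $K=1$ and normalize $E[F(V)]=1$. Write the conditional law of $V$ as $c\nu+(1-c)\nu_W$, where $\nu$ is its marginal law. Then $E\nu_W=\nu$. By Jensen's inequality, the left side of (9) is at least $E\log(c+(1-c)F(V))$. We claim that

$$\log(c+(1-c)t)\ge\frac{t^c-1}c-c(t-1)\qquad(t>0).\tag{10}$$

The two sides agree at $t=1$. With $a=c+(1-c)t$, their difference has derivative $(1-c)/a+c-t^{c-1}$. The weighted arithmetic-geometric mean inequality gives its sign:

- If $t\ge1$, then $(1-c)/a+c\ge(1-c)/t+c\ge t^{c-1}$.
- If $t\le1$, then $(1-c)/a+c\le1/a\le t^{c-1}$.

This proves (10). Taking expectations and using $E[F^c]-1\ge\log E[F^c]$ gives (9).

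For $K>1$, let $\nu$ be the law of $V_K$ and put $\phi(v)=\log E[F(V_{<K},v)\mid W_{<K}]$. The one-coordinate case, convexity of log-sum-exp, and induction give, in that order,

$$
\begin{aligned}
E\log E[F(V)\mid W]&\ge c^{-1}E\log\sum_v\nu(v)e^{c\phi(v)}\\
&\ge c^{-1}\log\sum_v\nu(v)e^{cE\phi(v)}\ \ge\ c^{-1}\log E[F(V)^c].\qquad∎
\end{aligned}
$$

*Proof of Theorem 3.4.* We have $\Psi_m(r/2,k)\ge\Psi/2$. Proposition A.4 therefore gives a twin system with noise $r/2$ and separation $\varepsilon=\Psi/(128m)$. Let $\Pi$ be the finite set of values of its vectors $p_\omega$, and put

$$\eta=\min\{r/4,\varepsilon/8\},\qquad\beta=\zeta/(6m).$$

**Step 1: The index set.** Each index will have a *type* in $\Omega$. Let $\Theta_{m+1}=\{\theta_*\}$, with type $*$. For $\ell=m,\dots,1$, define

$$c_\ell=(\eta/|\Pi|)^{|\Theta_{>\ell}|},\qquad N_\ell=\big\lceil\beta^{-1/(c_\ell\beta)}\log(1/\beta)\big\rceil.$$

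Let $\Theta_\ell$ consist of new indices $(\ell,i,\theta)$, for $1\le i\le N_\ell$ and $\theta\in\Theta_{>\ell}$. If $\theta$ has type $\omega$, give $(\ell,i,\theta)$ type $\sigma_\ell\omega$. All types in $\Theta_\ell$ then lie in $G_\ell$.

Let $\Theta$ be the union of these sets. Its size $N$ does not depend on $n$ or $J$.

**Step 2: A random instance.** For each $\theta$ of type $\omega$, let $q_\theta=p_\omega$ with probability $1-\eta$, and otherwise let $q_\theta$ be uniform on $\Pi$. These randomizations are independent of each other and of the twin system. Conditioning on them and using (a) and (c) gives, for every $g$,

$$E\,\mathrm{TV}(q_{\theta_*},\tilde p)\le r/2+\eta,\qquad E\,\mathrm{TV}\big(g((q_\theta)_{\theta\ne\theta_*}),q_{\theta_*}\big)\ge\varepsilon-\eta.\tag{11}$$

Let $P_{\mathcal X}$ be uniform on $\{1,\dots,K\}$. For each $x\le K$, take an independent copy $(p^x,\tilde p^x,y^x,q^x)$ of the whole construction. Set $h_\theta(x)=q^x_\theta$, $\tilde h(x)=\tilde p^x$ and $h_*=h_{\theta_*}$. For $x>K$, let all models equal $u$.

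Call the instance *typical* if the empirical law of $(q^x,\tilde p^x)$ is within total variation $\eta$ of its expectation. By (11), a typical instance has noise level $r$. On such an instance, every combination of the predictions of models other than $\theta_*$ has error at least

$$\varepsilon-2\eta\ge\Psi/(200m).$$

Choose $K$ so large that, with probability at least $1-\zeta/2$, the instance is typical and the $n$ training inputs are distinct.

**Step 3: Comparison at one level.** Condition on distinct training inputs, which are independent of the instance. Their labels may be taken to be the corresponding $y^x$. Fix $\ell\le m$ and, for each $x\le K$, put

$$C_x=\big(y^x,(q_\theta^x)_{\theta\in\Theta_{<\ell}}\big),\qquad W_x=(p^x,C_x),$$

$$V_x^0=(q^x_\theta)_{\theta\in\Theta_{>\ell}},\qquad V_x^i=(q^x_{(\ell,i,\theta)})_{\theta\in\Theta_{>\ell}}\quad(1\le i\le N_\ell).$$

We drop the subscript $x$ to denote the whole array. These arrays have three properties.

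- By (b), $(C,V^i)$ has the same law as $(C,V^0)$.
- Given $W$, the arrays $V^1,\dots,V^{N_\ell}$ are independent and identically distributed.
- Given $C$, the pairs $(W_x,V_x^1)$ are independent, and $P(V_x^1=v\mid W_x)\ge c_\ell$ for all $v\in\Pi^{\Theta_{>\ell}}$.

Let $\Phi(C,V)$ be the least value of $J$ over $m$-tuples of the models listed in $C$ and $V$. This is well defined because $C$ determines the training set. Let $t(C)$ be the least value of $\Phi$ for which

$$P\big(\Phi(C,V^0)\le t(C)\mid C\big)\ge\beta.$$

Then $P(\Phi(C,V^0)<t(C))\le\beta$. Lemma A.5, applied conditionally on $C$, gives

$$E\big[-\log P\big(\Phi(C,V^1)\le t(C)\mid W\big)\big]\le c_\ell^{-1}\log(1/\beta).$$

By Markov's inequality, the inner probability is at least $\beta^{1/(c_\ell\beta)}$ except with probability $\beta$. When it is that large, the choice of $N_\ell$ ensures that some $i\ge1$ has $\Phi(C,V^i)\le t(C)$, except with conditional probability $\beta$. Therefore, with probability at least $1-3\beta$,

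$$\min_{i\ge1}\Phi(C,V^i)\le\Phi(C,V^0).\tag{12}$$

**Step 4: Removing the true model.** With probability at least $1-3m\beta=1-\zeta/2$, (12) holds at every level. Suppose it does, and consider a minimizer of $J$ containing $\theta_*$. This tuple misses some $\Theta_\ell$ with $\ell\le m$, so its value is $\Phi(C,V^0)$ for that level. By (12), some tuple from $\Theta_{<\ell}\cup\Theta_\ell$ is also a minimizer, and this tuple avoids $\theta_*$.

Thus, with probability at least $1-\zeta$ over the instance and the sample, the instance is typical and a minimizer avoids $\theta_*$. By averaging, some fixed typical instance has such a minimizer with probability at least $1-\zeta$ over the sample. Step 2 bounds its error from below. ∎

### A.4 The Clipped Objective: Proof of Theorem 3.6

For $\xi\le1$, induction in (4) gives

$$\xi\le b_j(\xi)\le b_{j-1}(\xi),\qquad\min\{b_j(\xi),b_j(\xi)^2\}=\xi\, b_{j-1}(\xi).\tag{13}$$

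**Lemma A.6.** For $0\le i\le I$, we have $b_m(\xi_i)\le w_i\xi_i$.

*Proof.* Write $\xi=\xi_i$, and let $j\ge1$ be the least integer with $\xi^jB\le1$. Then $j\le m$. The steps of (4) before step $j$ multiply by $\xi$. Each remaining step replaces $b/\xi$ by its square root. Hence

$$b_m(\xi)/\xi=(\xi^{j-2}B)^{1/2^{m-j+1}}.$$

If $j=1$, this equals $(B/\xi)^{1/2^m}$. If $j\ge2$, then $\xi\le B^{-1/j}$ bounds it by $B^{1/(j2^{m-j})}$. This is at most $B^{1/m}$, since $j2^{m-j}\ge j(m-j+1)\ge m$. ∎

**Lemma A.7.** Let $p^*,p,q$ be probability vectors and let $0<b'\le b$. Then

$$E_{y\sim p^*}\big[L_b(p,q,y)-L_b(p^*,q,y)\big]\ge\frac{\min\{b',b'^2\}}{12b}\ P_{a\sim\bar p^*}\Big(\Big|\log\frac{\bar p_a^*}{\bar q_a}\Big|\le b,\ \Big|\log\frac{\bar p_a^*}{\bar p_a}\Big|>b'\Big).$$

*Proof.* Since $E\bar y=\bar p^*$, the left side equals

$$\frac1{4b}\sum_a\int_{-2b}^{2b}|\bar p_a^*-e^t\bar q_a|\;1\{e^t\bar q_a\text{ lies between }\bar p_a^*\text{ and }\bar p_a\}\,dt.$$

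Every term is nonnegative. For a label $a$ in the stated event, substitute $t=\log(\bar p_a^*/\bar q_a)\pm v$, using the sign of $\bar p_a-\bar p_a^*$. For $0<v<b'$, we have $|t|\le2b$ and the indicator equals one. Also $|1-e^{\pm v}|\ge1-e^{-v}$. The integral is therefore at least $\bar p_a^*(b'-1+e^{-b'})$.

Finally, $v-1+e^{-v}\ge\min\{v,v^2\}/3$. This follows from Taylor's theorem for $v\le1$, and then from convexity for $v\ge1$. ∎

*Proof of Theorem 3.6.* At most $m|\Theta|^2$ loss functions occur in (5), and each takes values in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\zeta$ all their empirical means are within $r$ of their noisy expectations. They are then within $3r$ of their clean expectations. We work on this event.

Let $(h_1,\dots,h_m)$ minimize (5). Replacing $h_j$ by $h_*$ changes only term $j$ and, if $j<m$, term $j+1$. The latter changes by at most $2r^{j+1}$. So the empirical excess of $L^{(j)}$ at $h_j$ over $h_*$ is at most $2r$. Under the clean distribution, this gives

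$$E\big[L^{(j)}(h_j(x),h_{j-1}(x),y)-L^{(j)}(h_*(x),h_{j-1}(x),y)\big]\le8r.\tag{14}$$

Let $\bar P$ be the law of $x\sim P_{\mathcal X}$ and $a\sim\bar h_*(x)$. Put

$$z_j=\big|\log\big(\bar h_*(x)_a/\bar h_j(x)_a\big)\big|.$$

Since $k\bar h_*(x)_a\in[1/2,k]$, we have $z_0\le\log k\le B$. Lemma A.7, together with (13) and (14), gives for each $j$

$$\sum_{i=0}^Iw_i\xi_i\,\bar P\big(z_{j-1}\le b_{j-1}(\xi_i),\ z_j>b_j(\xi_i)\big)\le96\,r\Gamma.$$

If $z_m>b_m(\xi_i)$, the event in this display occurs for at least one $j$. Summing over $j$ and using Lemma A.6 yields

$$\sum_{i=0}^Iw_i\xi_i\,\bar P(z_m>w_i\xi_i)\le96\,mr\Gamma.\tag{15}$$

We have $w_{i+1}\xi_{i+1}\le2w_i\xi_i$ for $i<I$, and $2w_I\xi_I>1$. Considering the largest $i$ with $z_m>w_i\xi_i$, if there is one, shows that

$$\min\{1,z_m\}\le w_0r+2\sum_{i=0}^Iw_i\xi_i\,1\{z_m>w_i\xi_i\}.$$

Smoothing halves total variation. Therefore, by (15),

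$$d(h_m,h_*)=2E_{\bar P}\Big(1-\frac{\bar h_m(x)_a}{\bar h_*(x)_a}\Big)_+\le2E_{\bar P}\min\{1,z_m\}\le386\,mr\Gamma.$$

It remains to bound $\Gamma$. Since $2^m\ge2m$, the definition of $\Psi$ gives

$$\min\{1,rH^{1/m}\}\le\Psi\le\big(rH^{1/m}\big)^{1/2}.\tag{16}$$

Here $rH^{1/m}\le1$, so the same computation shows that the truncation at $1$ in $\Psi$ is inactive. Hence $rw_0\le2\Psi$. Moreover,

$$I\le\log_2\frac1{rH^{1/m}}\le2\log_2\frac1\Psi.$$

Thus $r\Gamma\le(I+1)rw_0\le6\Psi\log(e/\Psi)$, which proves the theorem. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

The lower bound of Theorem 3.2 is Theorem 3.4 with $\zeta=1/4$. When $r\le B^{-1/m}$, the upper bound is Theorem 3.6 with $\zeta=1/2$. Otherwise $\Psi\ge1/2$, and the bound is trivial because $d\le1$.

For item 1 of the corollary, summing a geometric series gives

$$\Gamma\le\frac{(B/r)^{1/2^m}}{1-2^{-1/2^m}}+(I+1)B^{1/m}.$$

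For fixed $m$ and $k$, this is $O(r^{-1/2^m})$, since $I=O(\log(1/r))$. The first bound in Theorem 3.6 then matches the lower bound.

Item 2 follows from Theorem 3.2 and (16).

Under the hypothesis of item 3, we have $H^{1/m}\le2$ and $2^m\ge2H\log_2(2/r)\ge\log_2(H/r)$. Hence $r\le\Psi\le2r$, and Theorem 3.2 gives the claim. ∎
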